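\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert_{M}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle_{M}}
\begin{document}

\title[A short proof for a preconditioning algorithm]{A short proof of strong convergence of a preconditioning algorithm for the sum of two monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Altiparmak and Karahan proposed an inertial, preconditioned forward-backward algorithm with a viscosity step and gave a strong convergence theorem for it in Hilbert spaces. We give a short, self-contained proof of that theorem. It rests on one estimate, valid at every point of the space: a viscosity step with a small parameter either lands near the desired solution or reduces the distance to it by a definite factor. Convergence follows by induction. The proof needs no preliminary bound on the iterates, no case distinction and no auxiliary lemma on real sequences. Two of the four original parameter conditions are not used, including one that conflicts with the others. We close with the consequences for convex minimization and image restoration.
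\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $A:H\to 2^{H}$ is maximal monotone and $B:H\to H$ is monotone. The monotone inclusion problem asks for a point $x\in H$ with
\begin{equation}\label{problem}
0\in Ax+Bx.
\end{equation}
We write $\Omega$ for its solution set. The basic method for \eqref{problem} is forward-backward splitting, which goes back to Lions and Mercier \cite{lions}:
\[
x_{n+1}=(I+\lambda A)^{-1}(I-\lambda B)x_n .
\]

Lorenz and Pock \cite{lorenz} combined it with inertia and a linear preconditioner $M$. In terms of the operator
\begin{equation}\label{J}
J=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B),
\end{equation}
their method with constant step size is
\[
y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=Jy_n .
\]
Dixit et al.\ \cite{dixit} later replaced the second equation by
\[
x_{n+1}=J\big((1-\alpha_n)y_n+\alpha_nJy_n\big).
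\]
The convergence obtained for these methods is weak. To get convergence in norm, Altiparmak and Karahan \cite{ak} appended a viscosity step with a contraction $f$, in the manner of Halpern \cite{halpern} and Moudafi \cite{moudafi}:
\begin{equation}\label{alg}
\left\{
\begin{array}{l}
x_0,x_1\in H,\\
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=J\big((1-\alpha_n)y_n+\alpha_nJy_n\big),\\
x_{n+1}=\beta_nf(z_n)+(1-\beta_n)Jz_n .
\end{array}
\right.
\end{equation}
Their main theorem \cite[Theorem 3.1]{ak} states that $\{x_n\}$ converges strongly to the point $p=P_\Omega f(p)$.

The proof in \cite{ak} follows the usual route. It bounds the iterates, derives a recursion for $\nm{x_n-p}^2$, and then separates two cases according to whether this sequence is eventually monotone, using lemmas of Xu \cite{xu} and Maing\'e \cite{mainge}. The shortest earlier arguments we know for such algorithms move the case distinction into a lemma on real sequences, such as that of Saejung and Yotkaew \cite{sy} or of He and Yang \cite{hy}. See \cite{tan} for inertial schemes treated in this way and \cite[Lemma 3.1]{barros} for a recent lemma of the same kind. One must then still bound the iterates, derive the recursion with its inertial cross terms, and check a subsequence condition, in addition to proving the lemma. The closest general results are those of Saejung \cite{saejung} and of Aoyama and Kohsaka \cite{aoyama}. They treat Halpern and viscosity iterations, without inertia, for mappings that are strongly nonexpansive in the sense of Bruck and Reich \cite{bruck} or strongly quasinonexpansive.

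In this paper we study the viscosity mapping itself instead of the sequence it generates. We show that there is $\gamma>0$ such that, for each $\varepsilon>0$ and all sufficiently small $\beta>0$,
\[
\nm{\beta f(v)+(1-\beta)Jv-p}\le\max\big\{\varepsilon,\ (1-\gamma\beta)\nm{v-p}\big\}\quad\text{for all }v\in H.
\]
Since this holds on the whole space, the iterates need not be bounded beforehand. Since it holds at every late step, there are no cases. Since the distances are not squared, the points $y_n$ and $z_n$ are handled by the triangle inequality alone.

The ingredients of the estimate are known. Looking only where the distance fails to decrease is the idea behind Maing\'e's lemma. Deducing a small residual from a small loss of distance is the mechanism of \cite{bruck,saejung,aoyama}, and the final passage to a weak limit is classical. A uniform decrease of distance away from the fixed point set also occurs, as a hypothesis, in the quasi-shrinking mappings of Yamada and Ogura \cite{yamada}. Our contribution is the estimate above, which we have not seen stated elsewhere, and the shorter proof that it gives.

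Section 2 proves the standard facts about $J$ that we need. Section 3 contains the theorem and its proof. Sections 4 and 5 specialize it to convex minimization and image restoration.

\section{Preliminaries}

Let $M:H\to H$ be bounded, linear, self-adjoint and positive definite. As the symbol $M^{-1}$ in \eqref{J} presupposes, $M$ is taken to be invertible on $H$ (see also Remark \ref{hyp}). Its inverse is then bounded, so
\[
\ip{x}{y}=\langle x,My\rangle,\qquad \nm{x}^2=\langle x,Mx\rangle
\]
make $H$ a Hilbert space $H_M$ whose norm is equivalent to the original one.

\begin{definition}
An operator $B:H\to H$ is \emph{$M$-cocoercive} if
\[
\langle Bx-By,M^{-1}(Bx-By)\rangle\le\langle x-y,Bx-By\rangle\quad\text{for all }x,y\in H.
\]
For $k\in[0,1)$, a mapping $f:H\to H$ is a \emph{$k$-contraction in the $M$-norm} if $\nm{f(x)-f(y)}\le k\nm{x-y}$ for all $x,y\in H$.
\end{definition}

Besides Banach's contraction principle, we use three textbook facts about Hilbert spaces \cite{bc}.
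\begin{enumerate}
\item[(a)] Every bounded sequence has a weakly convergent subsequence.
\item[(b)] The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,q-P_Cx\rangle\le0$ for all $x$ and all $q\in C$.
\item[(c)] (Minty) If $S$ is maximal monotone, then $(I+S)^{-1}$ is single-valued and everywhere defined.
\end{enumerate}
The next two statements are also well known. We prove them so that nothing from \cite{ak} is assumed.

\begin{proposition}\label{prop}
Let $A$ be maximal monotone, $B$ be $M$-cocoercive and $\lambda\in(0,2)$. Then $J:H\to H$ is well defined, its fixed point set is $\Omega$, and for all $x,y\in H$,
\begin{equation}\label{avg}
\nm{Jx-Jy}^2+\Big(1-\frac{\lambda}{2}\Big)\nm{(x-Jx)-(y-Jy)}^2\le\nm{x-y}^2 .
\end{equation}
In particular, $J$ is nonexpansive on $H_M$.
\end{proposition}

\begin{proof}
Since $M$ is bijective and $\ip{x}{M^{-1}a}=\langle x,a\rangle$, the operator $\lambda M^{-1}A$ is maximal monotone on $H_M$. By (c), $Jx$ is the unique point $w$ with $x-w-\lambda M^{-1}Bx\in\lambda M^{-1}Aw$. Hence $Jx=x$ if and only if $-Bx\in Ax$.

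Put $s=Jx-Jy$, $r=x-y-s$ and $b=M^{-1}(Bx-By)$. Monotonicity of $A$ gives $\ip{r-\lambda b}{s}\ge0$, and cocoercivity gives $\ip{b}{s+r}\ge\nm{b}^2$. Therefore
\[
\ip{r}{s}\ge\lambda\ip{b}{s}\ge\lambda\big(\nm{b}^2-\ip{b}{r}\big)\ge-\frac{\lambda}{4}\nm{r}^2 .
\]
Expanding $\nm{x-y}^2=\nm{s+r}^2$ yields \eqref{avg}.
\end{proof}

\begin{lemma}\label{closed}
In the setting of Proposition \ref{prop}, $\Omega$ is closed and convex. If $\{v_j\}$ is bounded, $v_j\rightharpoonup q$ and $v_j-Jv_j\to0$, then $q\in\Omega$.
\end{lemma}

\begin{proof}
With $R=I-J$, nonexpansiveness of $J$ reads
\[
\nm{Rx-Rq}^2\le2\ip{Rx-Rq}{x-q}\quad\text{for all }x,q\in H.
\]
Thus $Rq=0$ implies $\nm{Rx}^2\le2\ip{Rx}{x-q}$ for all $x$, and the converse follows by taking $x=q$. These conditions on $q$ define a closed convex set. For the second assertion, take $x=v_j$ in the display and let $j\to\infty$ to get $\nm{Rq}^2\le0$.
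\end{proof}

Suppose that $\Omega\neq\emptyset$. We denote by $P_\Omega$ the projection onto $\Omega$ in $H_M$, which is the one used in the proof in \cite{ak}. If $f$ is a $k$-contraction in the $M$-norm, then so is $P_\Omega f$. Hence there is exactly one point $p=P_\Omega f(p)$, and by (b),
\begin{equation}\label{vi}
\ip{f(p)-p}{q-p}\le0\quad\text{for all }q\in\Omega .
\end{equation}

\section{Main Results}

The following statement contains \cite[Theorem 3.1]{ak}. The hypotheses are compared in Remark \ref{hyp}.

\begin{theorem}\label{main}
Let $M$ be as in Section 2, let $A:H\to2^H$ be maximal monotone, and let $B:H\to H$ be $M$-cocoercive, with $\Omega=(A+B)^{-1}(0)\ne\emptyset$. Let $f$ be a $k$-contraction in the $M$-norm and let $\lambda\in(0,2)$. Let $\{x_n\}$ be generated by \eqref{alg}, where $\theta_n\ge0$, $\alpha_n\in[0,1]$, $\beta_n\in(0,1)$ and
\begin{enumerate}
\item[(C1)] $\sum_{n=1}^\infty\theta_n\nm{x_n-x_{n-1}}<\infty$,
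\item[(C2)] $\beta_n\to0$ and $\sum_{n=1}^\infty\beta_n=\infty$.
\end{enumerate}
Then $\{x_n\}$ converges strongly to the point $p\in\Omega$ with $p=P_\Omega f(p)$.
\end{theorem}

\begin{proof}
Put $\gamma=(1-k)/2$ and $u=f(p)-p$, and fix $\varepsilon>0$.

\textbf{Step 1:} \emph{There is $\delta>0$ such that, for all $\beta\in(0,\delta)$ and all $v\in H$,}
\begin{equation}\label{key}
\nm{\beta f(v)+(1-\beta)Jv-p}\le\max\big\{\varepsilon,\ (1-\gamma\beta)\nm{v-p}\big\}.
\end{equation}

Otherwise there are $t_j\in(0,1)$ with $t_j\to0$ and $v_j\in H$ such that $w_j=t_jf(v_j)+(1-t_j)Jv_j$ satisfies
\begin{equation}\label{fail}
\nm{w_j-p}>\varepsilon\quad\text{and}\quad\nm{w_j-p}>(1-\gamma t_j)\nm{v_j-p}.
\end{equation}
Let $d_j=\nm{v_j-p}-\nm{Jv_j-p}\ge0$. Take the $M$-inner product of
\[
w_j-p=t_j\big(f(v_j)-f(p)\big)+(1-t_j)(Jv_j-p)+t_ju
\]
with the unit vector in the direction of $w_j-p$. Since $t_jk+1-t_j=1-2\gamma t_j$, the Cauchy--Schwarz inequality gives
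\[
\nm{w_j-p}\le(1-2\gamma t_j)\nm{v_j-p}-(1-t_j)d_j+t_j\frac{\ip{u}{w_j-p}}{\nm{w_j-p}} .
\]
Comparing with \eqref{fail} and dividing by $t_j$, we obtain
\begin{equation}\label{one}
\gamma\nm{v_j-p}+\frac{1-t_j}{t_j}\,d_j<\frac{\ip{u}{w_j-p}}{\nm{w_j-p}}\le\nm{u}.
\end{equation}
Both terms on the left are nonnegative, so $\{v_j\}$ is bounded and $d_j\to0$. By \eqref{avg},
\[
\Big(1-\frac\lambda2\Big)\nm{v_j-Jv_j}^2\le\nm{v_j-p}^2-\nm{Jv_j-p}^2\le2d_j\nm{v_j-p}\to0,
\]
and hence $w_j-v_j=t_j(f(v_j)-v_j)+(1-t_j)(Jv_j-v_j)\to0$. After passing to a subsequence, $v_j$ and $w_j$ therefore have a common weak limit $q$, and $q\in\Omega$ by Lemma \ref{closed}. Using \eqref{fail} with $w_j-v_j\to0$, then \eqref{one}, and then \eqref{vi}, we reach the contradiction
\[
\gamma\varepsilon^2\le\liminf_{j\to\infty}\gamma\nm{v_j-p}\nm{w_j-p}\le\lim_{j\to\infty}\ip{u}{w_j-p}=\ip{u}{q-p}\le0 .
\]

\textbf{Step 2:} \emph{The iterates converge to $p$.}

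Put $e_n=\theta_n\nm{x_n-x_{n-1}}$. Choose $N$ such that $\sum_{n\ge N}e_n\le\varepsilon$ and $\beta_n<\delta$ for $n\ge N$. As $J$ is nonexpansive and fixes $p$,
\[
\nm{z_n-p}\le(1-\alpha_n)\nm{y_n-p}+\alpha_n\nm{Jy_n-p}\le\nm{y_n-p}\le\nm{x_n-p}+e_n .
\]
So \eqref{key} with $v=z_n$ gives
\begin{equation}\label{rec}
\nm{x_{n+1}-p}\le\max\big\{\varepsilon,\ (1-\gamma\beta_n)\nm{x_n-p}+e_n\big\}\quad\text{for }n\ge N,
\end{equation}
and by induction
\[
\nm{x_n-p}\le\varepsilon+\nm{x_N-p}\prod_{i=N}^{n-1}(1-\gamma\beta_i)+\sum_{i=N}^{n-1}e_i\quad\text{for }n\ge N.
\]
The product tends to $0$ because $\sum\beta_i=\infty$. Thus $\limsup_{n}\nm{x_n-p}\le2\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to p$ in $H_M$, and hence in $H$.
\end{proof}

\begin{remark}\label{hyp}
In \cite{ak}, (C1) and (C2) are conditions (iii) and (iv). That paper also assumes $\lambda\le1$, $\theta_n\le\theta<1$, and
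\[
\text{(i)}\ \ 0<a\le\alpha_n\le b<1,\qquad\text{(ii)}\ \ 0<c\le\beta_n\le d<1 .
\]
The lower bound in (ii) contradicts $\beta_n\to0$, so the hypotheses as printed cannot all hold. Theorem \ref{main} uses none of these extra assumptions, and its own hypotheses can always be met (see \eqref{theta}). Keeping (ii) and giving up $\beta_n\to0$ would make the statement false. Indeed, for $H=\mathbb R$, $A=0$, $B=M=I$, $\lambda=1$ and $f\equiv1$, we have $\Omega=\{0\}$ and $x_{n+1}=\beta_n$.

The invertibility of $M$, which is implicit in \cite{ak}, cannot be weakened to injectivity. On $\ell^2$, take $A=B=0$, $M=\operatorname{diag}(4^{-i})$ and $f(\xi_1,\xi_2,\dots)=(1,\xi_1,\xi_2,\dots)$. Then $\Omega=\ell^2$ and $f$ is a $\frac12$-contraction in the $M$-norm, but no $p\in\ell^2$ satisfies $p=P_\Omega f(p)$.
\end{remark}

\begin{remark}
Condition (C1) may be replaced by the other customary condition, $e_n/\beta_n\to0$. Choose $N$ such that $\beta_n<\delta$ and $e_n\le\gamma\varepsilon\beta_n$ for $n\ge N$. Induction on \eqref{rec} then gives $\nm{x_n-p}\le\varepsilon+\nm{x_N-p}\prod_{i=N}^{n-1}(1-\gamma\beta_i)$, and again $x_n\to p$.
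\end{remark}

\section{Application to Convex Minimization Problem}

Let $h:H\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient, where $L>0$. Let $g:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The solutions of
\begin{equation}\label{min}
\min_{x\in H}\ \{h(x)+g(x)\}
\end{equation}
are the zeros of $\partial g+\nabla h$. The operator $\partial g$ is maximal monotone, and the Baillon--Haddad theorem says that $\nabla h$ is $M$-cocoercive for $M=LI$; see \cite{bc}. For this $M$, contractions and projections in $H_M$ are the ordinary ones, and
\begin{equation}\label{prox}
Jx=\operatorname{prox}_{(\lambda/L)g}\Big(x-\frac{\lambda}{L}\nabla h(x)\Big),\qquad\text{where }\operatorname{prox}_{\tau g}=(I+\tau\partial g)^{-1}.
\end{equation}
Theorem \ref{main} therefore takes the following form.

\begin{corollary}\label{cor}
Suppose that the solution set $\Omega$ of \eqref{min} is nonempty. Let $f$ be a contraction on $H$, and let $\{x_n\}$ be generated by \eqref{alg} and \eqref{prox}, with parameters as in Theorem \ref{main}. Then $\{x_n\}$ converges strongly to the minimizer $p=P_\Omega f(p)$.
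\end{corollary}

\section{Application to Image Restoration Problem}

The experiments in \cite{ak} recover an image from a blurred and noisy observation $b\in\mathbb R^m$ by solving
\begin{equation}\label{lasso}
\min_{x\in\mathbb R^d}\Big\{\frac12\Vert Kx-b\Vert^2+\rho\Vert x\Vert_1\Big\},
\end{equation}
where $K\ne0$ is the blur matrix and $\rho>0$. This is \eqref{min} with $L=\Vert K\Vert^2$, and minimizers exist by coercivity. The contractions used there have the form $f(x)=kx$ with $0<k<1$. For these, \eqref{vi} becomes $\Vert p\Vert^2\le\langle p,q\rangle$ for all $q\in\Omega$. The limit in Corollary \ref{cor} is thus the solution of \eqref{lasso} of least Euclidean norm.

When $\theta_n$ is a positive constant, as in those experiments, (C1) remains an assumption on the computed sequence. It holds automatically, here and in Theorem \ref{main}, if one fixes $\theta\in[0,1)$ and takes
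\begin{equation}\label{theta}
\theta_n=\frac{\theta}{\max\{1,\ n^2\nm{x_n-x_{n-1}}\}} .
\end{equation}

\section{Conclusion}

The strong convergence theorem of Altiparmak and Karahan follows from the one-step estimate \eqref{key} and an induction. In the proof of that estimate, the single inequality \eqref{one} supplies boundedness, the vanishing of the residual and the final contradiction. The inertial and intermediate steps enter only through the bound $\nm{z_n-p}\le\nm{x_n-p}+e_n$, so the same proof covers any other choice of $z_n$ that satisfies it.

\end{document}
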